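# Identifying Too General Atoms with Infinite Clause Enumerators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In model inference by least generalization, a machine has to recognize atoms that are too general to be heads of program clauses. Ishizaka showed that this can be done when the clause enumerator is finite, sufficient and complete. We replace these hypotheses by one condition, effective well-foundedness, which is necessary and sufficient for identification on all models. For enumerators given by grammars, with bodies of any length, we give a single algorithm that succeeds on every regular model. We then determine when infinite enumerators give something new. If the clauses are non-recursive, or leave a function symbol of positive arity unused, well-foundedness amounts to having a finite basis. With recursion over zero and successor this fails. There our algorithm succeeds on all models for certain enumerators that are equivalent to no finite one and that defeat any prescribed recursive ordinal bound on changes of conjecture.

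## 1. Introduction

Model inference, introduced by Shapiro [14], is the task of finding a logic program for an unknown Herbrand model from positive and negative facts. Ishizaka [6] proposed to obtain the head of a clause as the least generalization [12] of positive facts, and to search only for its body. The resulting atom may be *too general*, in that no program available to the machine has a clause with so general a head. His main result says that such atoms can be identified if the device enumerating clauses is finite, sufficient and complete. He pointed out that finiteness is the restrictive hypothesis.

We know of no later work that removes it. The closest work concerns the refutation of hypothesis spaces [11] and classification from data. In particular, it is known that the properties verifiable from finitely many data are the open ones [7], and that classification can be graded by ordinals [5, 9]. These general principles do not say which sets of clauses yield an open property, or which ordinals occur.

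In this paper we prove the following.

(1) Too general atoms can be identified on all models iff the enumerator is *effectively well-founded* (Theorem 8). This contains Ishizaka's result. The proof is a compactness argument in the spirit of [7], and the remaining results determine what the condition means.

(2) For enumerators given by grammars, one explicit algorithm succeeds on all regular models. For non-recursive clauses it halts as early as any machine that never halts wrongly on a least Herbrand model (Theorem 11).

(3) If the clauses are non-recursive, or omit a function symbol of positive arity, well-foundedness is equivalent to the existence of a finite basis (Theorem 13). For non-recursive clauses of bounded depth without a finite basis, even decision in the limit on all models is impossible (Theorem 14).

(4) Over one fixed language, the algorithm of (2) succeeds on all models for some sufficient enumerators that no finite enumerator can replace. These enumerators require arbitrarily large recursive ordinals as bounds on changes of conjecture (Theorem 16). Moreover, no arithmetical condition can take the place of the one in (1) (Corollary 17).

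For the basic theory of logic programs we refer to [8].

## 2. Too General Atoms

We fix a language $L$ with finitely many predicate and function symbols, among them a constant and a function symbol of positive arity. Clauses are definite and are identified up to renaming of variables. A *model* is a set of ground atoms, and $M(P)$ is the least Herbrand model of a finite program $P$. A *counterexample* to a clause $C$ in $M$ is a ground instance of $C$ whose body is in $M$ and whose head is not. The clause is *false* in $M$ if it has one, and *true* otherwise.

We write $A\le A'$ if $A\theta=A'$ for some substitution $\theta$. The *depth* of a term or atom is its height as a tree, a single symbol having depth 0. A set of clauses has *bounded depth* if its atoms do.

An *enumeration* of $M$ lists all ground atoms with their truth values in $M$. It need not be effective. The *standard enumeration* follows a fixed effective order. Machines are computable unless we say otherwise.

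**Definition 1** (Ishizaka): A *clause enumerator* $CE$ assigns to each atom $A$ a list $CE(A)$ of clauses with head $A$, treating variants of $A$ alike. From $A$ and $i$ one can compute the $i$th clause or find that there is none. Let $CE^*$ be the set of all listed clauses.

- (1) $CE$ is *finite* iff every list is finite.
- (2) $CE$ is *sufficient* iff $CE(A)\theta\subseteq CE(A\theta)$ for every $\theta$ acting on the variables of $A$, other variables being renamed apart.
- (3) $CE$ is *complete* for $M$ iff $M=M(P)$ for some finite $P\subseteq CE^*$. In this case $A$ is *too general* iff no such $P$ contains a clause with head $\le A$.

**Theorem 2** (Ishizaka [6, Theorems 10 and 11]): Let $CE$ be finite and sufficient. There is a machine which, given $A$ and an enumeration of a model $M$ for which $CE$ is complete, halts if $A$ is too general, and otherwise converges to a clause of $CE(A)$ true in $M$.

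Let $\Gamma(A)$ be the set of clauses in $CE^*$ with head $\le A$. An atom has finitely many generalizations up to renaming. Hence $\Gamma(A)$ has an effective list $C_1,C_2,\dots$ in which the existence of $C_i$ is decidable. We take these clauses to have disjoint variables.

**Lemma 3:** Let $CE$ be complete for $M$. Then $A$ is too general iff every clause of $\Gamma(A)$ is false in $M$.

*Proof:* If $M(P)=M$, every clause of $P$ is true in $M$. Conversely, as in [6, Lemma 9], any clause of $CE^*$ true in $M$ can be added to $P$ without changing $M(P)$. ■

From now on we say that $A$ is *too general in $M$* iff all clauses of $\Gamma(A)$ are false in $M$. This is meaningful for every model, and it agrees with Definition 1 wherever that applies.

**Definition 4:** A machine *identifies too general atoms on $M$* iff it behaves as follows for every atom $A$ and every enumeration of $M$. If $A$ is too general in $M$, it halts with output "A is too general". Otherwise it does not halt, and its outputs converge to a clause of $\Gamma(A)$ true in $M$.

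When $CE$ is sufficient, the limit clause can be instantiated to a true clause of $CE(A)$, as in Theorem 2.

## 3. An Outline of the Method

Suppose that $\Gamma(p(X))$ consists of the clauses

$$p(X)\leftarrow edge(X,Z_1),\ edge(Z_1,Z_2),\ \dots,\ edge(Z_{n-1},Z_n)\qquad(n\ge1).$$

Let $edge(0,0)$ be true and $p(0)$ false. The machine of Theorem 2 discards one clause after another and never halts. Yet these two facts refute all the clauses at once. Our machines will look for evidence of this kind.

Such evidence need not exist. In the model consisting of all ground atoms $edge(t,s(t))$, every clause is again false. But any finitely many facts about it also hold in a finite model without long walks, where some clause is true. Thus finiteness cannot simply be omitted.

**Definition 5:** A *sample* is a pair $(T,F)$ of disjoint finite sets of ground atoms. A model *agrees* with it iff the model contains $T$ and is disjoint from $F$. The sample *refutes* $C$ iff some ground instance of $C$ has its body in $T$ and its head in $F$. It is *conclusive* for $A$ iff $A$ is too general in every model agreeing with it.

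The facts read by a machine form a sample. We call $\Gamma(A)$ *non-recursive* iff the predicate symbol of $A$ occurs in none of its bodies.

**Lemma 6:**

- (1) $(T,F)$ is conclusive iff $M(T\cup\{C\})$ meets $F$ for every $C\in\Gamma(A)$.
- (2) If a conclusive sample exists, then $\Gamma(A)$ has bounded depth.
- (3) If $\Gamma(A)$ is non-recursive, a sample is conclusive iff it refutes every clause of $\Gamma(A)$.
- (4) A machine that never halts wrongly on a least Herbrand model halts only after reading a conclusive sample.

*Proof:* $M(T\cup\{C\})$ is the least model containing $T$ in which $C$ is true. This gives (1). It also shows that a non-conclusive sample agrees with a least Herbrand model in which $A$ is not too general, which gives (4).

A derivation of an atom of $F$ from $T\cup\{C\}$ must use $C$, and the first instance used has its body in $T$. This bounds the depth of the body of $C$. The head is $\le A$, so (2) follows. In the non-recursive case every instance used has its body in $T$, which gives (3). ■

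## 4. Well-Founded Enumerators

**Definition 7:** A *trial* for $A$ is a finite or infinite sequence $\gamma_1,\gamma_2,\dots$, where $\gamma_i$ is a ground instance of $C_i$ and no head in the sequence occurs in any of its bodies. We regard a finite trial as the sample formed by its body atoms and its heads.

- (1) $CE$ is *well-founded at $A$* iff every infinite trial for $A$ has a conclusive finite initial segment.
- (2) $CE$ is *effectively well-founded* iff there is a recursively enumerable (r.e.) set $S$ of pairs $(A,\tau)$ with the following properties. Each such $\tau$ is a conclusive finite trial for $A$. For every $A$, every infinite trial for $A$ has an initial segment $\tau$ with $(A,\tau)\in S$.

A finite enumerator has no infinite trials, so it is effectively well-founded with $S=\emptyset$. The next theorem therefore contains Theorem 2.

> **Input:** An atom $A$ and an enumeration of a model $M$.
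>
> **Output:** A sequence of clauses of $\Gamma(A)$, or "A is too general".
>
> **Algorithm:**
>
> $i:=1$; $\tau:=$ the empty trial;
>
> *for* $k=1,2,\dots$ *do*
>
> 1. *if* $C_i$ does not exist, or the first $k$ steps of enumerating $S$ yield $(A,\tau')$ for an initial segment $\tau'$ of $\tau$, *then* output "A is too general" and HALT;
> 2. read the next fact;
> 3. *if* the facts read refute $C_i$ *then* append a refuting instance to $\tau$ and increase $i$ by one, *else* output $C_i$.
>
> **Algorithm 1**

**Theorem 8:** Let $CE$ be any clause enumerator. Some machine identifies too general atoms on all models iff $CE$ is effectively well-founded. In that case Algorithm 1 does so.

*Proof:* Let $S$ be given. Throughout Algorithm 1, $M$ agrees with $\tau$, so the algorithm never halts wrongly. Each false clause that it reaches is eventually refuted. If $A$ is not too general, the outputs therefore converge to the first true clause. If $A$ is too general and the algorithm did not halt, $\tau$ would grow into an infinite trial. An initial segment of it would appear in $S$, and step 1 would halt after all.

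Conversely, suppose that a machine succeeds on all models. For a finite trial $\tau$, put $(A,\tau)$ in $S$ iff there is a $k$ such that the machine, given $A$, halts within $k$ steps on the standard enumeration of every model agreeing with $\tau$. At most $k$ facts are read in $k$ steps, so $S$ is r.e. Its members are conclusive because the machine is correct.

Suppose that an infinite trial has no initial segment in $S$. Let $X_k$ be the set of models that agree with its first $k$ members and on whose standard enumeration the machine does not halt within $k$ steps. These sets are non-empty and decreasing, and each is defined by the truth values of finitely many atoms. By compactness some $M$ belongs to all of them. Then $A$ is too general in $M$, but the machine never halts. This is a contradiction. ■

Counting facts instead of steps gives a non-effective version. A possibly non-computable machine succeeds for the input $A$ on all models iff $CE$ is well-founded at $A$.

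## 5. Enumerators Given by Grammars

Algorithm 1 needs the set $S$. We now give an algorithm that needs only a description of the enumerator. The use of grammars to describe clause bodies follows Cohen [3].

**Definition 9:** A *clause grammar* has finitely many new predicate symbols, called *nonterminals*, and finitely many clauses of two kinds. A *start clause* has an atom of $L$ as its head. A *production* has a head $N(X_1,\dots,X_k)$, with $N$ a nonterminal and the $X_i$ distinct variables. Bodies consist of atoms of $L$ and of nonterminal atoms whose arguments are variables.

The grammar *generates* the clauses over $L$ obtained from start clauses by repeatedly unfolding nonterminal atoms, with fresh local variables each time. We call $CE$ *grammatical* iff a grammar generating $CE(A)$ can be computed from $A$.

Every finite enumerator is grammatical, and the clauses of Section 3 are generated by a grammar. If $CE$ is grammatical, we can compute a grammar for $\Gamma(A)$, and $\Gamma(A)$ has bounded depth. The next lemma uses the familiar finite-state analysis of unfoldings; compare [2].

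**Lemma 10:** It is decidable whether a given sample refutes all clauses generated by a given grammar.

*Proof:* Let $D$ be a finite non-empty set of ground terms containing all subterms occurring in the sample $(T,F)$. A refuting instance takes its values in $D$.

To a complete unfolding of $N(X_1,\dots,X_k)$ assign a relation in $D^k$, namely the tuples that extend to an assignment into $D$ placing all atoms of the unfolding in $T$. This relation can be computed from the first production used and the relations assigned to the unfoldings of its nonterminal atoms, since their local variables are disjoint.

Only finitely many relations are possible. So the family of relations that occur for each $N$ can be computed by iteration, starting from empty families. Whether a generated clause is refuted depends only on its start clause and on the relations for the nonterminal atoms of that clause. It remains to check finitely many combinations. ■

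> Run Algorithm 1 with step 1 replaced by:
>
> 1. *if* the facts read refute every clause of $\Gamma(A)$ *then* output "A is too general" and HALT.
>
> **Algorithm 2**

A model is *regular* iff there is a congruence of finite index on the ground terms such that the truth of an atom depends only on its predicate and the classes of its arguments. Examples are finite models, and models whose predicates are unary and denote regular tree languages.

**Theorem 11:** Let $CE$ be grammatical. If $A$ is not too general in $M$, Algorithm 2 converges to a true clause. It halts iff some sample agreeing with $M$ refutes all of $\Gamma(A)$. Furthermore:

- (1) It identifies too general atoms on every regular model.
- (2) Let $\Gamma(A)$ be non-recursive, and take any machine that never halts wrongly on a least Herbrand model. Whenever that machine halts on $A$ and an enumeration, Algorithm 2 halts on them after reading no more facts.

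*Proof:* The first two assertions follow directly from the algorithm.

For (1), let $A$ be too general in a regular model $M$, and choose one representative of each congruence class. In a counterexample to $C_i$, replace the value of every variable by its representative. The result is still a counterexample. As $\Gamma(A)$ has bounded depth, these counterexamples together contain only finitely many atoms. They form a sample refuting all clauses.

Assertion (2) follows from Lemma 6 (4) and (3). ■

## 6. Finite Bases

**Definition 12:** $\Gamma(A)$ has a *finite basis* iff, for some $n$, the falsity of $C_1,\dots,C_n$ in a model implies the falsity of all clauses of $\Gamma(A)$. Equivalently, every trial of length $n$ is conclusive.

A finite basis implies well-foundedness at $A$. We show that the converse holds in two broad cases.

**Theorem 13:** Suppose that (a) some function symbol $g$ of $L$ of positive arity does not occur in $\Gamma(A)$, or (b) $\Gamma(A)$ is non-recursive. Then $CE$ is well-founded at $A$ iff $\Gamma(A)$ has a finite basis.

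*Proof:* Assume that there is no finite basis, so that there are non-conclusive trials of every length. We construct an infinite trial with no conclusive initial segment.

(a) We use terms beginning with $g$ as Skolem constants. Call a sequence of ground instances of $C_1,C_2,\dots$ *free* iff distinct variables receive distinct terms beginning with $g$.

A map $\pi$ from such terms to ground terms acts on a ground atom by replacing its maximal subterms beginning with $g$. Since $g$ does not occur in $C\in\Gamma(A)$, it sends ground instances of $C$ to ground instances of $C$.

Let $\tau$ be a free sequence of length $n$. A non-conclusive trial of length $n$ equals $\pi(\tau)$ for some $\pi$. If a head of $\tau$ were also a body atom, the same would hold in $\pi(\tau)$. So $\tau$ is a trial. If $\tau$ were conclusive, applying $\pi$ to the derivations given by Lemma 6 (1) would make $\pi(\tau)$ conclusive. Hence *every finite free sequence is a non-conclusive trial*, and any infinite free sequence is as required.

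(b) Here every sequence of ground instances of $C_1,C_2,\dots$ is a trial. If the depth is unbounded, Lemma 6 (2) finishes the proof. So let $d$ bound the depth of all atoms in $\Gamma(A)$. We can no longer imitate Skolem constants, because clauses may inspect the leading symbols of any term.

The *skeleton* of a ground instance $C\theta$ is obtained as follows. In the value $X\theta$ of each variable, replace every subterm at distance $d$ from the root by its own new variable, and then apply the resulting substitution to $C$. Each clause has finitely many skeletons up to renaming. Their atoms have depth at most $2d$, and all variables lie at distance greater than $d$ from the root of the atom.

Initial segments of non-conclusive trials are non-conclusive. By König's lemma there are skeletons $D_1,D_2,\dots$ of $C_1,C_2,\dots$, with disjoint variables, such that for each $n$ some ground substitution $\eta_n$ makes $D_1\eta_n,\dots,D_n\eta_n$ non-conclusive.

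Call a ground substitution $\eta$ *spread* iff distinct variables receive terms whose depths are distinct positive multiples of $2d+1$. Such an $\eta$ is injective on terms of depth at most $2d$. Otherwise, at a position where two terms with the same image first differ, we find a variable $Z$ and a term $t\ne Z$ of depth at most $2d$ with $Z\eta=t\eta$. The term $t$ cannot be ground. Let $m$ be the largest depth of $Y\eta$ for a variable $Y$ of $t$. The depth of $t\eta$ lies between $m$ and $m+2d$, so $Z\eta$ has depth $m$ and $Z$ occurs in $t$. Then $t\eta$ is deeper than $Z\eta$, a contradiction.

We claim that *for spread $\eta$, every trial $D_1\eta,\dots,D_n\eta$ is non-conclusive*. Suppose that it refutes $C\in\Gamma(A)$ by an instance $C\theta$. Each atom $B$ of $C$ satisfies $B\theta=E\eta$, where $E$ is a head or a body atom of some $D_i$ with $i\le n$, according to the role of $B$. Since $B$ has depth at most $d$, every position of $B$ is a non-variable position of $E$.

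Each occurrence of a variable $X$ of $C$ thus faces a subterm $r$ with $r\eta=X\theta$. By injectivity, $r$ is the same for all occurrences of $X$. Setting $X\rho=r$ gives $B\rho=E$ for all the atoms simultaneously. Then $C\rho\eta_n$ shows that $D_1\eta_n,\dots,D_n\eta_n$ also refutes $C$. By Lemma 6 (3) the latter trial fails to refute some clause. This proves the claim and the theorem. ■

A machine *decides in the limit* whether $A$ is too general iff it guesses "yes" or "no" after each fact, and all but finitely many guesses are right. This demands less than Definition 4. For non-recursive clauses of bounded depth, however, it is no easier.

**Theorem 14:** Let $\Gamma(A)$ be non-recursive, of bounded depth and without a finite basis.

- (1) No machine, computable or not, decides in the limit on all models whether $A$ is too general.
- (2) Suppose also that some function symbol $g$ of $L$ of arity at least two does not occur in $\Gamma(A)$. Then no computable machine does so even on the standard enumerations of the recursive least Herbrand models of programs over $L$.

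*Proof:* Let $p$ be the predicate of $A$. For a trial $\tau$, let $N(\tau)$ consist of the body atoms of $\tau$ and all ground $p$-atoms other than its heads. If $\tau$ is infinite, $A$ is too general in $N(\tau)$. If $\tau$ is finite, a clause of $\Gamma(A)$ is false in $N(\tau)$ iff $\tau$ refutes it. So $A$ is not too general in $N(\tau)$ when $\tau$ is finite and non-conclusive.

(1) Take $D_1,D_2,\dots$ from the preceding proof. They contain finitely many ground atoms, all of which occur in $D_1,\dots,D_{n_0}$ for some $n_0$. We define a spread $\eta$ in stages, beginning with any spread choice on these skeletons.

Suppose that $\tau_n=(D_1\eta,\dots,D_n\eta)$ is defined, where $n\ge n_0$. On the standard enumeration of $N(\tau_n)$ a correct machine guesses "no" after some number $k_n$ of facts, which we take larger than at earlier stages. Extend $\eta$ to $D_{n+1}$ using terms deeper than all atoms in those facts. The first $k_n$ facts are then unchanged, at this and all later stages. For the resulting infinite trial $\tau$, the machine guesses "no" infinitely often on $N(\tau)$, although $A$ is too general there.

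(2) We treat $g$ as binary, filling any further arguments with a constant $a$. Define numerals by $\underline0=a$ and $\underline{k+1}=g(a,\underline k)$, and write $\langle t_1,\dots,t_k\rangle$ for $g(t_1,\dots g(t_k,a)\dots)$.

Some clause $C_b$ has a non-ground body atom $B$. Otherwise there would be finitely many inequivalent clauses, and hence a finite basis. Choose $n_0\ge b$ so that all ground atoms in $\Gamma(A)$ occur in $C_1,\dots,C_{n_0}$.

Let $W_e$ be the $e$th r.e. set. Put $k_i=i$ for $i\le n_0$, and let $k_{n_0+1}<k_{n_0+2}<\cdots$ be the stages after $n_0$ at which $W_e$ gains an element. Whenever $k_i$ is defined, replace the $j$th variable of $C_i$ by $g(\underline{k_i},\underline j)$. This gives a free trial $\tau_e$, which is infinite iff $W_e$ is. A non-ground atom of $C_i$ becomes an atom of depth greater than $k_i$. Hence $N(\tau_e)$ is recursive uniformly in $e$.

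We next make $N(\tau_e)$ into a least Herbrand model by adding harmless atoms. Let $E(X)$ be $B$ with the $j$th variable of $C_b$ replaced by $g(g(\underline1,\underline j),X)$, for each $j$. In $\tau_e$ the first argument of $g$ is always a numeral, whereas $g(\underline1,\underline j)$ is not. So $N(\tau_e)$ contains no instance of $E(X)$.

By Andréka and Németi [1], every partial computable function on the Herbrand universe, and hence every r.e. relation, is defined by a program with auxiliary predicates and no new function symbols. Take a program with new predicates $r_1,r_2,\dots$ in which, for each predicate $q$ of $L$, some $r_{i(q)}$ defines the relation $\{(\underline e,\bar t)\mid q(\bar t)\in N(\tau_e)\}$.

Give every $r_i$ an extra last argument. In each clause, put distinct new variables in this place in the body. In the head put the tuple of all variables of the clause, including the new ones. A ground head now determines the instance of a given clause, and the last arguments in its body are smaller than the one in its head. So the new least model is recursive, and it projects onto the old one.

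Now replace every atom $r_i(\bar t)$ by $E(\langle\underline i,\bar t\rangle)$. We obtain a program over $L$ whose least model $G$ is a recursive set of instances of $E(X)$, independent of $e$. Adding the clauses

$$q(\bar X)\leftarrow E(\langle\underline{i(q)},\underline e,\bar X,Y\rangle)$$

gives a program with least model $M_e=G\cup N(\tau_e)$.

If $W_e$ is infinite, $A$ is too general in $M_e$, since $G$ contains no $p$-atom. Suppose that $W_e$ is finite. Let $\pi$ send each $g(g(\underline1,\underline j),t)$ to $g(\underline b,\underline j)$ and fix the other terms beginning with $g$. It fixes the atoms of $\tau_e$ and maps $G$ into the body atoms of $\tau_e$. Thus $\tau_e$ refutes every clause of $\Gamma(A)$ that is false in $M_e$. As $\tau_e$ is non-conclusive, $A$ is not too general in $M_e$.

A machine as in (2) would therefore compute in the limit whether $W_e$ is infinite. This is impossible, because that property is $\Pi^0_2$-complete [13]. ■

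Part (2) applies under Ishizaka's completeness hypothesis whenever $CE$ is complete for all least Herbrand models. For non-ground $A$ this can be arranged without changing $\Gamma(A)$, by adding every clause whose head is not $\le A$. Indeed, any clause has the same ground instances as some finite set of its instances whose heads are ground or deeper than $A$.

## 7. Beyond Finite Enumerators

Theorem 13 might suggest that identification on all models always reduces to the finite case. With recursion it does not. To measure the difference we use the ordinal counters of Freivalds and Smith [5].

**Definition 15:** A machine *works within* an ordinal $\alpha$ on the input $A$ iff it labels each output clause with an ordinal less than $\alpha$, in such a way that the labels never increase, and decrease whenever the clause changes.

The machine of Theorem 2 works within a finite ordinal. Let $L_0$ be the language with a constant $0$, a unary function symbol $s$, a binary predicate $tag$ and a predicate $p$ of arity 13. We identify its ground terms with natural numbers.

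**Theorem 16:** There is an atom $A$ of $L_0$ such that from every recursive strict partial order $\prec$ on the natural numbers we can compute a sufficient grammatical enumerator $CE_\prec$ with the following properties.

- (1) If $\prec$ is well-founded, Algorithm 2 identifies too general atoms on all models. Otherwise no machine does.
- (2) No finite enumerator makes $A$ too general in the same models as $CE_\prec$, even among the recursive models for which $CE_\prec$ is complete.
- (3) For every recursive ordinal $\alpha\ge1$ there is a well-founded $\prec$ such that no machine identifying too general atoms on those recursive models works within $\alpha$ on the input $A$.

*Proof:* We place one program inside every clause. The program examines the counterexamples found for the other clauses. That a single clause can carry out arbitrary computations is known [4]; we need the particular encoding below.

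*The program.* Consider the recursive condition

$$w=0,\quad\text{or}\quad w<n,\quad\text{or}\quad(w<w'\text{ and not }w'\prec w).\tag{$*$}$$

Every r.e. relation is effectively Diophantine [10], and $xy=z$ is equivalent to $(x+y)^2=x^2+y^2+z+z$. Hence $(*)$ is defined by a conjunction $\Phi(n,w,w')$ of atoms $add$ and $sq$, with further variables read existentially, when these predicates denote addition and squaring.

Let $\Pi$ consist of the facts

$$step(0,0,0),\ step(1,0,1),\ add(0,0,0),\ sq(0,0),\ len(0,0),\ edge(1,0),\ edge(1,1),\ tag(0,1)$$

and the five rules

$$\begin{aligned}
step(B,s(X),s(Y))&\leftarrow step(B,X,Y).\\
add(X',Y',s(Z))&\leftarrow add(X,Y,Z),\ step(B,B',1),\ step(B,X,X'),\ step(B',Y,Y').\\
sq(s(X),s(Z))&\leftarrow sq(X,Y),\ add(X,X,U),\ add(U,Y,Z).\\
len(Z,s(N))&\leftarrow edge(Z,Z'),\ len(Z',N).\\
edge(Z,Z)&\leftarrow tag(W,Z),\ len(Z,N),\ tag(W',Z'),\ \Phi(N,W,W').
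\end{aligned}$$

In the least model, $step(b,x,y)$ means that $b\le1$ and $y=x+b$. The predicates $add$ and $sq$ have their intended meanings, and $len(z,n)$ means that there is a walk of length $n$ from $z$ to $0$. Each rule body has a true instance; for the last take $W=W'=0$ and $Z=Z'=N=1$. Compute a finite set $\Delta\subseteq M(\Pi)$ containing the facts of $\Pi$ and one ground instance of each body.

*The clauses.* Rename the five rules apart, and let $\bar h_1,\dots,\bar h_5$ be the argument tuples of their heads. With a new variable $V$, put

$$A=p(V,\bar h_1,\dots,\bar h_5).$$

In a body, an atom with the $i$th of the five predicates and arguments $\bar t$ will abbreviate the $p$-atom having $0$ first, $\bar t$ in the $i$th block, and fresh variables elsewhere. In this way every model of $L_0$ determines five relations by projection. Let $I$ be the conjunction of $\Delta$ and the five bodies. For $n\ge1$, with new variables $Z_i$, put

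$$C_n:\quad A\leftarrow I,\ tag(V,Z_n),\ edge(Z_n,Z_{n-1}),\ \dots,\ edge(Z_1,0).$$

These clauses are generated from $A\leftarrow I,tag(V,Z),path(Z)$ by the productions $path(Z)\leftarrow edge(Z,0)$ and $path(Z)\leftarrow edge(Z,Z'),path(Z')$.

To ensure completeness for the models used below, we add a finite set $Q$ of clauses. To *pad* an atom with one of the five predicates is to write it as a $p$-atom with first argument $0$, filling the other blocks with fixed tuples from the facts of $\Pi$. Let $Q$ contain the five rules with padded heads, and the clause that derives $p(0,\bar Y_1,\dots,\bar Y_5)$ when each $\bar Y_i$ is in the $i$th relation.

Let $CE_\prec(A')$ consist of the clauses with head $A'$ obtained from the $C_n$ and from $Q$ by instantiating head variables. If $A'\not\le A$, include also the unit clause $A'$ and the clause $A'\leftarrow A'$. This enumerator is sufficient and grammatical, and $\Gamma(A)=\{C_1,C_2,\dots\}$. Strict generalizations $A'$ of $A$ have $\Gamma(A')=\emptyset$, and atoms $A'\not\le A$ are never too general. Algorithm 2 is correct on all these atoms, so only $A$ needs attention.

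*Some models.* Let $K$ be a set of ground $tag$ and $edge$ atoms, and form the least model of $\Pi\cup K$ in the original six predicates. Let $H(K)$ consist of its $tag$ atoms and all $p(0,\bar t_1,\dots,\bar t_5)$ with $\bar t_i$ in its $i$th relation.

For finite $K$ the relation $edge$ is finite, so $H(K)$ is recursive. It is then the least model of $Q$ together with the facts of $\Pi$ and $K$, padded where necessary. Hence $CE_\prec$ is complete for it.

In $H(K)$ every instance of $A\leftarrow I$ with $V=0$ is true, every instance of $A$ with $V\ne0$ is false, and $I$ is satisfiable. Therefore $C_n$ is false iff there is an atom $tag(w,z)$ with $w\ne0$ and a walk of length $n$ from $z$ to $0$.

A *chain* with label $w\ge1$ and length $n\ge1$ consists of the atoms

$$tag(w,z_n),\ edge(z_n,z_{n-1}),\ \dots,\ edge(z_1,0),$$

with distinct nodes $z_i\ge2$. Different chains will have disjoint nodes. A union $K$ of chains is *admissible* iff each label is at least the length of its chain, and $w'\prec w$ for any two labels $w<w'$.

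For admissible $K$, condition $(*)$ lets the last rule produce only $edge(1,1)$. So $C_n$ is false in $H(K)$ iff $K$ has a chain of length $n$. Also, if adding a chain preserves admissibility, it changes $H(K)$ only by adding atoms that mention its nodes.

*Proof of (1).* Let $\prec$ be well-founded, and let all $C_n$ be false in an arbitrary model $M$. Then $\Delta$ holds in $M$. We claim that some $C_n$ has a counterexample with $Z_n=z$ such that $edge(z,z)$ holds.

If $A\leftarrow I$ has a counterexample with $V=0$, take $n=1$ and $z=1$. Otherwise the relations of $M$ are closed under all five rules. Indeed, a true instance of one body can be combined with instances of the other four from $\Delta$. The resulting instance of $A$ with $V=0$ belongs to $M$, and its projection gives the required head.

In this second case $add$ and $sq$ contain the standard relations. For each $n$ choose a counterexample to $C_n$, with $V=w_n$ and $Z_n=z_n$. Then $tag(w_n,z_n)$ and $len(z_n,n)$ hold. If $(*)$ holds for some triple $(n,w_n,w_m)$, the last rule gives $edge(z_n,z_n)$. If it holds for none, then $w_n\ge n$ for all $n$, and $w_n<w_m$ implies $w_m\prec w_n$. An increasing subsequence of the $w_n$ then descends forever in $\prec$, which is impossible. This proves the claim.

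By repeating the loop at $z$, the atoms of this counterexample and one atom witnessing the loop refute every $C_m$ with $m\ge n$. Adding counterexamples to $C_1,\dots,C_{n-1}$ gives a sample refuting all clauses. So Algorithm 2 halts.

Now suppose that $\prec$ is not well-founded. Passing to a subsequence of a descending sequence, we find $w_1<w_2<\cdots$ with $w_n\ge n$ and $w_{n+1}\prec w_n$. Let $K$ have a chain with label $w_n$ and length $n$ for each $n$, and let $K_j$ consist of its first $j$ chains. The atom $A$ is too general in $H(K)$ but in no $H(K_j)$. Every sample agreeing with $H(K)$ agrees with $H(K_j)$ for large $j$. Thus a machine that halts on $H(K)$ halts wrongly on some $H(K_j)$.

*Proof of (2).* Let $K$ consist of chains with a common label $w$ and lengths $1,\dots,w+1$. The last rule adds a loop at the tagged node of the longest chain, and at no other node of a chain. So every $C_n$ is false in $H(K)$. For $n\le w$, deleting the $tag$ atom of the chain of length $n$ removes just that atom from $H(K)$ and makes $C_n$ true.

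Suppose that a finite enumerator agrees with $CE_\prec$ about $A$ on all these models. Choose a counterexample in $H(K)$ to each of its clauses with head $\le A$. The total number of their body atoms is bounded independently of $w$. For large $w$, one of the $w$ deletable atoms is therefore unused. After its deletion $A$ is still too general for the finite enumerator, but not for $CE_\prec$. This is a contradiction.

*Proof of (3).* Choose a map $o$ from the natural numbers onto $\alpha$ that takes each value infinitely often and for which the relation $o(w')<o(w)$ is recursive. Let $w'\prec w$ be this relation. Suppose that a machine succeeds and works within $\alpha$. We construct finite admissible sets $K_j$, starting with $K_0=\emptyset$.

At stage $j$, continue its run on the standard enumeration of $H(K_j)$ until it outputs a clause $C_n$ true there. This happens because $A$ is not too general in $H(K_j)$. Let $\beta_j<\alpha$ be the attached ordinal. If $j>0$, the clause selected at the previous stage is false in $H(K_j)$, so $\beta_j<\beta_{j-1}$.

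Choose $w\ge n$, larger than all earlier labels of chains, with $o(w)=\beta_j$. Form $K_{j+1}$ by adding a chain with label $w$ and length $n$ whose nodes exceed all numbers in the facts read. Then $K_{j+1}$ is admissible, those facts remain correct, and $C_n$ is false in $H(K_{j+1})$. The construction never stops, and it yields an infinite descending sequence of ordinals. This is a contradiction. ■

**Corollary 17:** It is $\Pi^1_1$-hard to decide whether too general atoms can be identified on all models for a given sufficient grammatical enumerator over $L_0$. In particular, no arithmetical condition on enumerators characterizes this property.

*Proof:* Well-foundedness of recursive linear orders is $\Pi^1_1$-complete [13]. Apply Theorem 16 (1). ■

## 8. Concluding Remarks

We have characterized the enumerators for which too general atoms can be identified on all models, and have shown that they go strictly beyond the finite ones. Ishizaka suggested obtaining finiteness by limiting the size of body atoms or the number of occurrences of a predicate. By Lemma 6, the first limit is unavoidable at any atom on which a machine correct on least Herbrand models ever halts. By Theorems 11 and 16, the second is not.

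Two problems remain open.

**(1) Identification under the completeness hypothesis**

The necessity in Theorem 8 concerns machines that are correct on all models. Theorems 14 (2) and 16 (2), (3) give lower bounds using only recursive least Herbrand models. We have no general characterization for machines that need only be correct on recursive models for which the enumerator is complete.

**(2) Recognizing a finite basis**

For non-recursive grammars, Theorem 13 reduces well-foundedness to the existence of a finite basis. Algorithm 2 does not need to know whether one exists. We do not know whether this can be decided from the grammar.
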